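# A SHORT PROOF FOR THE LIMITING SPECTRAL DISTRIBUTION OF A SYMMETRIZED AUTO-CROSS COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf M_\tau=\frac1{2T}\sum_{k=1}^T(\mathbf e_k\mathbf e_{k+\tau}^*+\mathbf e_{k+\tau}\mathbf e_k^*)$, where the $N$-dimensional vectors $\mathbf e_k$ have independent standardized entries with uniformly bounded $(2+\delta)$-th moments, $1\le\tau=o(T)$ and $N/T\to c\in(0,\infty)$. Jin, Wang, Bai, Nair and Harding (2014) determined the almost sure limiting spectral distribution of $\mathbf M_\tau$. This paper gives a short, self-contained proof of their theorem, including the density, the endpoints of the support and the point mass. One application of the resolvent identity yields a linear system, which is solved by a geometric series. A sine substitution then yields the density. No preliminary truncation, nonlinear recursion or solution of a quartic equation is needed, and no limit theorem for random matrices is quoted.

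*AMS subject classifications:* Primary 60B20, 60F15; secondary 62H25.

*Keywords and phrases:* Auto-cross covariance, limiting spectral distribution, random walk, resolvent identity, Stieltjes transform.

## 1. Introduction

When the dimension $N$ of a time series is comparable to its length $T$, the eigenvalues of its sample auto-covariance matrices remain spread out even if the series is pure noise. Random matrix theory describes this spread.

For an $N\times N$ Hermitian matrix $\mathbf A$, the empirical spectral distribution (ESD) $F^{\mathbf A}$ gives mass $1/N$ to each eigenvalue. A weak limit of ESDs is called a limiting spectral distribution (LSD). The *Stieltjes transform* of a finite measure $H$ on $\mathbb R$ is
$$m_H(z)=\int\frac{dH(\lambda)}{\lambda-z},\qquad z\in\mathbb C^+=\{z:\Im z>0\}.$$
We use two classical facts (Bai and Silverstein, 2010, Appendix B). The *inversion formula* states that
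$$H(J)=\lim_{v\downarrow0}\frac1\pi\int_J\Im m_H(x+iv)\,dx$$
for every compact interval $J$ whose endpoints are not atoms of $H$. The *continuity theorem* states that probability distributions $H_N$ converge weakly to a probability distribution $H$ if $m_{H_N}\to m_H$ on $\mathbb C^+$. Convergence on a dense subset suffices, because $|m_{H_N}'(z)|\le(\Im z)^{-2}$.

The LSD at lag zero is the law of Marčenko and Pastur (1967). For positive lags, Jin et al. (2014) found the LSD of the symmetrized matrix. They truncate the entries, remove one vector after another, analyze the resulting perturbed continued fraction, and choose among the four roots of a quartic equation.

Bai and Wang (2015) gave the shortest earlier derivation that we know of, under a Lindeberg condition. They write the matrix as $T^{-1}\mathbf X\mathbf P\mathbf X^*$ with a deterministic matrix $\mathbf P$, and apply the general theorem on products of random matrices in Bai and Silverstein (2010, Theorem 4.1), together with a contour integral formula for its limit. This gives the quartic equation. For the passage from that equation to the density, they refer to Jin et al. (2014).

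Extensions to linear processes were obtained by Liu, Aue and Paul (2015) with Stieltjes transforms, and by Bhattacharjee and Bose (2016) with moments and free probability. For derivations of the quartic equation in the physics literature, see Nowak and Tarnowski (2017, Section 3.1) and the references there.

### 1.1. Motivation and Main Result

In a dynamic factor model, eigenvalues outside the spectrum of the noise carry information about the numbers of factors and lags. The explicit form of the LSD, and of its support in particular, is therefore part of what has to be proved. The aim of this paper is to obtain all of it by elementary means.

**Theorem 1.1** (Jin et al., 2014). *Assume:*

*(a) $\tau\ge1$ is an integer, either fixed or satisfying $\tau=o(T)$.*

*(b) $\mathbf e_k=(\varepsilon_{1k},\dots,\varepsilon_{Nk})'$ for $1\le k\le T+\tau$, where the $\varepsilon_{ik}$ are independent complex random variables with $\mathrm E\varepsilon_{ik}=0$, $\mathrm E|\varepsilon_{ik}|^2=1$ and $\mathrm E|\varepsilon_{ik}|^{2+\delta}\le K$ for some constants $\delta>0$ and $K<\infty$.*

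*(c) $T=T(N)$ and $N/(T+\tau)\to c\in(0,\infty)$ as $N\to\infty$.*

*(d) $\mathbf M_\tau=\frac1{2T}\sum_{k=1}^T(\mathbf e_k\mathbf e_{k+\tau}^*+\mathbf e_{k+\tau}\mathbf e_k^*)$.*

*Then, almost surely, $F^{\mathbf M_\tau}$ converges weakly to a probability distribution $F_\tau$. It has mass $\max(0,1-1/c)$ at the origin. Away from the origin it has the density*
$$\phi_c(x)=\frac1{2c\pi}\sqrt{\frac{y_0^2}{1+y_0}-\Big(\frac{1-c}{|x|}+\frac1{\sqrt{1+y_0}}\Big)^2},\qquad 0<|x|<a,$$
*with $\phi_c(x)=0$ for $|x|\ge a$. Here $y_0$ is the largest real root of*
$$y^3-\frac{(1-c)^2-x^2}{x^2}\,y^2-\frac4{x^2}\,y-\frac4{x^2}=0.\tag{1.1}$$
*The endpoint is $a=2$ if $c=1$, and $a=(1-c)\sqrt{1+y_1}/(y_1-1)$ otherwise, where $y_1$ is the unique root of*
$$((1-c)^2-1)y^3+y^2+y-1=0\tag{1.2}$$
*that lies in $(1,\infty)$ if $c<1$, and in $(0,1)$ if $c>1$.*

**Remark 1.1.** The original statement includes an additional Lindeberg-type condition on the $(2+\delta)$-th moments. It is not needed here.

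**Remark 1.2.** The proof uses (b) only through three properties: the vectors $\mathbf e_k$ are independent, $\mathrm E\,\mathbf e_k\mathbf e_k^*=\mathbf I$, and the conclusion of Lemma B.1 holds. Given these, the coordinates of each vector may be dependent. Remark B.1 shows that the moment bound in (b) can also be replaced by the Lindeberg condition of Bai and Wang (2015).

The proof rests on two observations. First, after removing a single vector, one need not solve for the bilinear forms of the full resolvent. Left as they are, they satisfy a *linear* system, whose matrix comes from a simple random walk. Second, one need not solve the limiting equation. Its real solutions can occur only for $|x|\ge a$, its nonreal solutions only for $|x|<a$, and every solution in $\mathbb C^+$ has the same imaginary part. The cubic (1.1) turns out to be the identity $\sin^2+\cos^2=1$.

Several ingredients come from earlier work. The matrix with one vector removed is that of Jin et al. (2014), and $\mathbf P$ is the matrix used by Bai and Wang (2015). Resolvent expansions for large $\Im z$ and the martingale bound in Appendix A are standard; see Pastur and Shcherbina (2011) and Bai and Silverstein (2010). The use of a weak law for quadratic forms in place of truncation follows Bai and Zhou (2008) and Yaskov (2016). Recursions for lagged resolvent traces appear in Li, Pan and Yao (2015), in the study of singular values. Trigonometric parametrizations are known for other spectral densities; see Forrester and Liu (2015).

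Section 2 reduces the theorem to a statement about the expected ESD, and Section 3 proves that statement. Appendix A justifies the reduction, and Appendix B contains two elementary estimates.

## 2. Reduction to the Expected ESD

Let $m_N(z)=N^{-1}\operatorname{tr}(\mathbf M_\tau-z\mathbf I)^{-1}$. Lemma A.1 shows that, almost surely, $m_N(z)-\mathrm Em_N(z)\to0$ for all $z$ in a countable dense subset of $\mathbb C^+$. Vague convergence of measures of mass at most one implies convergence of their Stieltjes transforms. By the continuity theorem, it is therefore enough to prove that $\mathrm EF^{\mathbf M_\tau}$ converges vaguely to a probability distribution of the stated form.

By Helly's theorem, it suffices to identify every subsequential limit. We thus fix a subsequence along which $\mathrm EF^{\mathbf M_\tau}$ converges vaguely to a measure $F$ of mass at most one. We shall show that $F$ has mass one and has the atom and density given in Theorem 1.1.

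## 3. Derivation of the LSD of $\mathbf M_\tau$

### 3.1. Notation

Put $n=T+\tau$, $b=1-c$ and $\boldsymbol\xi_k=\mathbf e_k/\sqrt T$. Then $n/T\to1$ and $N/T\to c$. Let $\mathbf P=(p_{kl})$ be the $n\times n$ matrix with $p_{kl}=1/2$ if $|k-l|=\tau$, and $p_{kl}=0$ otherwise. Define
$$\mathbf u_k=\sum_{l=1}^np_{kl}\boldsymbol\xi_l,\qquad\text{so that}\qquad\mathbf M_\tau=\sum_{k=1}^n\boldsymbol\xi_k\mathbf u_k^*.$$
For $z\in\mathbb C^+$ and $v=\Im z$, let
$$\mathbf G=(\mathbf M_\tau-z\mathbf I)^{-1},\qquad\mathbf G_k=(\mathbf M_\tau-\boldsymbol\xi_k\mathbf u_k^*-\mathbf u_k\boldsymbol\xi_k^*-z\mathbf I)^{-1}.$$
Both matrices have spectral norm at most $1/v$. Since $p_{kk}=0$, the matrix $\mathbf G_k$ does not involve $\boldsymbol\xi_k$. The resolvent identity reads
$$\mathbf G=\mathbf G_k-\mathbf G_k(\boldsymbol\xi_k\mathbf u_k^*+\mathbf u_k\boldsymbol\xi_k^*)\mathbf G.\tag{3.1}$$

Write $g_N=T^{-1}\mathrm E\operatorname{tr}\mathbf G$. Then $|g_N|\le N/(Tv)$, and $g_N\to g(z):=c\,m_F(z)$ along the chosen subsequence. Finally, let
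$$h(w)=(1-w^2)^{-1/2},\qquad w\in D=\mathbb C\setminus\{w\in\mathbb R:|w|\ge1\},$$
with the principal square root. This function is analytic on $D$ and has positive real part.

### 3.2. Derivation of the Stieltjes Transform

We shall prove that
$$b-zg(z)=h(g(z)),\qquad z\in\mathbb C^+.\tag{3.2}$$
Either $F=0$, in which case $g\equiv0$, or $g$ maps $\mathbb C^+$ into $\mathbb C^+$. In both cases the two sides of (3.2) are analytic on $\mathbb C^+$. It is therefore enough to treat a fixed $z$ with $v>2c$, for which $|g_N|\le1/2$ when $N$ is large.

Set $\Delta_{kl}=\boldsymbol\xi_k^*\mathbf G_k\boldsymbol\xi_l-g_N\delta_{kl}$, where $\delta_{kl}$ is the Kronecker symbol. By Lemma B.2, $\max_{k,l}\mathrm E|\Delta_{kl}|\to0$. Multiplying (3.1) by $\boldsymbol\xi_k^*$ on the left and by $\boldsymbol\xi_l$ on the right gives
$$\boldsymbol\xi_k^*\mathbf G\boldsymbol\xi_l+g_N\mathbf u_k^*\mathbf G\boldsymbol\xi_l-g_N\delta_{kl}
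=\Delta_{kl}-\Delta_{kk}\,\mathbf u_k^*\mathbf G\boldsymbol\xi_l-\Big(\sum_jp_{kj}\Delta_{kj}\Big)\boldsymbol\xi_k^*\mathbf G\boldsymbol\xi_l.\tag{3.3}$$

We claim that (3.3) tends to zero in $L^1$, uniformly in $k$ and $l$. Take arbitrary sequences of indices $k=k_N$ and $l=l_N$. Both $|\boldsymbol\xi_k^*\mathbf G\boldsymbol\xi_l|$ and $|\mathbf u_k^*\mathbf G\boldsymbol\xi_l|$ are at most $S_N/v$, where
$$S_N=\|\boldsymbol\xi_k\|^2+\|\boldsymbol\xi_l\|^2+\sum_jp_{kj}\|\boldsymbol\xi_j\|^2.$$
We have $\mathrm ES_N\le3N/T$, and Lemma B.1 with $\mathbf A=\mathbf I$ gives $\mathrm E|S_N-\mathrm ES_N|\to0$. Hence $(S_N)$ is uniformly integrable. It follows that the right side of (3.3) tends to zero in probability, while the left side is uniformly integrable. The claim follows, since the indices were arbitrary.

Let $\mathbf W$ be the $n\times n$ matrix with entries $\mathrm E\,\boldsymbol\xi_k^*\mathbf G\boldsymbol\xi_l$, and let $|\cdot|_\infty$ denote the largest modulus of an entry. Taking expectations in (3.3), we obtain the linear system
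$$(\mathbf I+g_N\mathbf P)\mathbf W=g_N\mathbf I+\mathbf R,\qquad|\mathbf R|_\infty\to0.$$
The row sums of $\mathbf P$ are at most one, so left multiplication by $\mathbf P$ does not increase $|\cdot|_\infty$. Expanding $(\mathbf I+g_N\mathbf P)^{-1}$ in a geometric series gives
$$\mathbf P\mathbf W=\mathbf I-\sum_{j\ge0}(-g_N)^j\mathbf P^j+\mathbf R',\qquad|\mathbf R'|_\infty\le2|\mathbf R|_\infty.$$
On the other hand, $N+z\operatorname{tr}\mathbf G=\operatorname{tr}(\mathbf M_\tau\mathbf G)=\sum_k\mathbf u_k^*\mathbf G\boldsymbol\xi_k$, and this has expectation $\operatorname{tr}(\mathbf P\mathbf W)$. Consequently,
$$\frac NT+zg_N=\frac nT-\sum_{j\ge0}(-g_N)^j\,\frac{\operatorname{tr}\mathbf P^j}T+o(1).\tag{3.4}$$

The entry $(\mathbf P^j)_{kk}$ is the probability that a symmetric random walk with steps $\pm\tau$, started at $k$, is at $k$ at time $j$ without having left $[1,n]$. For all but at most $2j\tau=o(T)$ values of $k$, the walk cannot leave in $j$ steps. Hence $T^{-1}\operatorname{tr}\mathbf P^j$ tends to $2^{-j}\binom j{j/2}$ for even $j$, and to zero for odd $j$. It is also bounded by $n/T$. By dominated convergence, (3.4) becomes
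$$c+zg=1-\sum_{r\ge0}\binom{2r}r\Big(\frac g2\Big)^{2r}=1-h(g),$$
which is (3.2).

### 3.3. Derivation of the Density

*Total mass and point mass.* Take $z=iv$ in (3.2). As $v\to\infty$, we have $g\to0$ and $-zg\to cF(\mathbb R)$. Thus $b+cF(\mathbb R)=1$, that is, $F(\mathbb R)=1$.

As $v\downarrow0$, we have $-zg\to cF(\{0\})$, so $h(g)\to b+cF(\{0\})$. This limit is nonnegative because $\Re h>0$. If $F(\{0\})>0$, then $|g|\to\infty$ and the limit is zero. Therefore
$$F(\{0\})=\max(0,-b/c)=\max(0,1-1/c).$$

*The two cubics.* For $y>0$, define
$$X(y)=\frac{b^2}{1+y}+\frac4{y^2},\qquad\kappa(y)=\Big(1-\frac1y\Big)\sqrt{1+\frac1y}.$$
On $(0,\infty)$, equation (1.1) is equivalent to $X(y)=x^2$, and (1.2) is equivalent to $\kappa(y)^2=b^2$.

The function $X$ decreases strictly from $\infty$ to $0$. So (1.1) has exactly one positive root, and this root is $y_0$.

The function $\kappa$ increases strictly from $-\infty$ to $1$, because $(1-t)\sqrt{1+t}$ has derivative $-(1+3t)/(2\sqrt{1+t})<0$ for $t>0$. Also, $\kappa(y)$ has the sign of $y-1$. So $y_1$ exists, is unique, and is the solution of $\kappa(y_1)=b$. For $c=1$ we put $y_1=1$. Substituting $b=\kappa(y_1)$ gives, in all cases,
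$$a=\frac{1+y_1}{y_1^{3/2}},\qquad X(y_1)=\frac{(y_1-1)^2+4y_1}{y_1^3}=a^2.\tag{3.5}$$

*Solutions on the real axis.* Suppose that $x\neq0$ is real and that $w\in(-1,1)\cup\mathbb C^+$ satisfies
$$b-xw=h(w).\tag{3.6}$$
We claim that
$$\Im w=\pi c\,\phi_c(x).\tag{3.7}$$

First let $w$ be real. The function $h$ is even and convex on $(-1,1)$. At $t=(1+y_1)^{-1/2}$ we have
$$h'(t)=t\,h(t)^3=a,\qquad h(t)-at=\kappa(y_1)=b.$$
A convex function lies above its tangent, so $h(w)\ge b+a|w|$. By (3.6), $-xw\ge a|w|$. Since $b\ne1$, we have $w\neq0$. Hence $|x|\ge a$, and both sides of (3.7) vanish.

Now let $w\in\mathbb C^+$. Replacing $(x,w)$ by $(-x,-\bar w)$ if necessary, we may assume $x>0$. The sine maps the half-strip $\{|\Re\theta|<\pi/2,\ \Im\theta>0\}$ onto $\mathbb C^+$, and the cosine has positive real part there. So we can write $w=\sin(-\alpha+i\beta)$ and $h(w)=1/\cos(-\alpha+i\beta)$, with $|\alpha|<\pi/2$ and $\beta>0$. Explicitly,
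$$w=-\sin\alpha\cosh\beta+i\cos\alpha\sinh\beta,\qquad h(w)=\frac{\cos\alpha\cosh\beta-i\sin\alpha\sinh\beta}{d},$$
where $d=\cosh^2\beta-\sin^2\alpha>0$.

The imaginary part of (3.6) gives $xd=\tan\alpha$, so $\alpha>0$. The real part then gives $b=x\cosh\beta\,\cos2\alpha/\sin\alpha$. Put
$$s=\frac{\cosh\beta}{\sin\alpha},\qquad y=s^2-1=\frac d{\sin^2\alpha}>0.$$
The two relations become
$$x\sin2\alpha=\frac2y,\qquad x\cos2\alpha=\frac bs.\tag{3.8}$$
Squaring and adding gives $x^2=X(y)$, so $y=y_0$.

Since $s\sin\alpha=\cosh\beta>1$, we have $\cot\alpha<\sqrt y$. By (3.8),
$$b=\frac sy(\cot\alpha-\tan\alpha)<\frac sy\Big(\sqrt y-\frac1{\sqrt y}\Big)=\kappa(y).$$
Thus $y>y_1$, and $x<a$ by (3.5). Finally, using (3.8) once more,
$$\begin{aligned}
4(\Im w)^2&=4\cos^2\alpha\,(s^2\sin^2\alpha-1)=s^2-s^2\cos^22\alpha-2-2\cos2\alpha\\
&=\Big(s-\frac1s\Big)^2-\Big(\frac bx+\frac1s\Big)^2.
\end{aligned}$$
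As $s=\sqrt{1+y_0}$ and $s-1/s=y_0/s$, this proves (3.7).

*Inversion.* Let $J$ be a compact interval not containing $0$. Squaring (3.2) gives
$$(b-zg)^2(1-g^2)=1.$$
Hence $g(x+iv)$ is bounded for $x\in J$ and $0<v\le1$.

Fix $x\in J$, and let $w$ be any limit point of $g(x+iv)$ as $v\downarrow0$. Then $\Im w\ge0$ and $(b-xw)^2(1-w^2)=1$, so $w\in(-1,1)\cup\mathbb C^+$. The function $h$ is continuous at such a point, so (3.6) holds, and therefore (3.7) holds.

It follows that $\pi^{-1}\Im m_F(x+iv)\to\phi_c(x)$ boundedly on $J$. By the inversion formula, $F(J)=\int_J\phi_c(x)\,dx$ whenever the endpoints of $J$ are not atoms of $F$. Such intervals determine $F$ on $\mathbb R\setminus\{0\}$, so $F$ has density $\phi_c$ there. This proves Theorem 1.1. ∎

## APPENDIX A: JUSTIFICATION OF THE REDUCTION

**Lemma A.1.** *Under the assumptions of Theorem 1.1, for each fixed $z\in\mathbb C^+$,*
$$|\operatorname{tr}\mathbf G-\operatorname{tr}\mathbf G_k|\le\frac4v,\qquad\mathrm E|\operatorname{tr}\mathbf G-\mathrm E\operatorname{tr}\mathbf G|^2\le\frac{64n}{v^2},$$
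*and $m_N(z)-\mathrm Em_N(z)\to0$ almost surely.*

**Proof.** By (3.1), $\mathbf G-\mathbf G_k$ has rank at most two. Its norm is at most $2/v$, which gives the first bound.

Let $\mathrm E_k$ denote conditional expectation given $\mathbf e_1,\dots,\mathbf e_k$. Since $\mathbf G_k$ does not involve $\mathbf e_k$,
$$\operatorname{tr}\mathbf G-\mathrm E\operatorname{tr}\mathbf G=\sum_{k=1}^n(\mathrm E_k-\mathrm E_{k-1})(\operatorname{tr}\mathbf G-\operatorname{tr}\mathbf G_k).$$
The summands are martingale differences bounded by $8/v$. Their orthogonality gives the second bound.

The inequality of Azuma (1967) states that a sum of $n$ real martingale differences, each bounded by $C$, has modulus at least $t$ with probability at most $2\exp(-t^2/(2nC^2))$. Applied to the real and imaginary parts, it gives
$$\Pr\big(|m_N(z)-\mathrm Em_N(z)|\ge\eta\big)\le4\exp\Big(-\frac{\eta^2v^2N^2}{256\,n}\Big),\qquad\eta>0.$$
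These bounds are summable in $N$, and the Borel–Cantelli lemma applies. ∎

## APPENDIX B: SOME TECHNICAL LEMMAS

**Lemma B.1.** *Let*
$$q_{N,k}=\sup_{\|\mathbf A\|\le1}\mathrm E\big|\boldsymbol\xi_k^*\mathbf A\boldsymbol\xi_k-T^{-1}\operatorname{tr}\mathbf A\big|,$$
*where the supremum is over nonrandom complex $N\times N$ matrices. Under the assumptions of Theorem 1.1, $\max_kq_{N,k}\to0$.*

**Proof.** Write $\mathbf A=(a_{ij})$ and $\varepsilon_i=\varepsilon_{ik}$. By independence,
$$\mathrm E\Big|\sum_{i\ne j}a_{ij}\bar\varepsilon_i\varepsilon_j\Big|^2\le\sum_{i\neq j}\big(|a_{ij}|^2+|a_{ij}a_{ji}|\big)\le2N.$$
For the diagonal part $\sum_ia_{ii}(|\varepsilon_i|^2-1)$, fix $L>0$ and write $|\varepsilon_i|^2=U_i+V_i$, where $U_i=|\varepsilon_i|^2I(|\varepsilon_i|\le L)$. Since $\mathrm EU_i^2\le L^2$, the sum $\sum_ia_{ii}(U_i-\mathrm EU_i)$ has second absolute moment at most $NL^2$. The sum $\sum_ia_{ii}(V_i-\mathrm EV_i)$ has first absolute moment at most $2\sum_i\mathrm EV_i$. Hence
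$$Tq_{N,k}\le(\sqrt2+L)\sqrt N+2\sum_{i=1}^N\mathrm E|\varepsilon_{ik}|^2I(|\varepsilon_{ik}|>L).\tag{B.1}$$
The last sum is at most $NKL^{-\delta}$. Taking $L=N^{1/4}$ finishes the proof. ∎

**Lemma B.2.** *Under the assumptions of Theorem 1.1, for each fixed $z\in\mathbb C^+$,*
$$\max_{k,l}\mathrm E\big|\boldsymbol\xi_k^*\mathbf G_k\boldsymbol\xi_l-g_N\delta_{kl}\big|\to0.$$

**Proof.** Condition on all the vectors other than $\boldsymbol\xi_k$. If $l\ne k$, then $\mathrm E\,\boldsymbol\xi_k\boldsymbol\xi_k^*=\mathbf I/T$ gives
$$\mathrm E|\boldsymbol\xi_k^*\mathbf G_k\boldsymbol\xi_l|^2=\frac1T\,\mathrm E\|\mathbf G_k\boldsymbol\xi_l\|^2\le\frac N{T^2v^2}.$$
If $l=k$, compare $\boldsymbol\xi_k^*\mathbf G_k\boldsymbol\xi_k$ in turn with $T^{-1}\operatorname{tr}\mathbf G_k$, $T^{-1}\operatorname{tr}\mathbf G$ and $g_N$. By Lemma A.1,
$$\mathrm E|\boldsymbol\xi_k^*\mathbf G_k\boldsymbol\xi_k-g_N|\le\frac{q_{N,k}}v+\frac4{Tv}+\frac{8\sqrt n}{Tv}.$$
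By Lemma B.1, this tends to zero uniformly in $k$. ∎

**Remark B.1.** Theorem 1.1 remains true if the bound on the $(2+\delta)$-th moments in (b) is replaced by the condition
$$\frac1{NT}\sum_{i,k}\mathrm E|\varepsilon_{ik}|^2I(|\varepsilon_{ik}|>\eta\sqrt N)\to0\qquad\text{for every }\eta>0.$$
To see this, let $\bar q_N=n^{-1}\sum_kq_{N,k}$. Averaging (B.1) with $L=\eta\sqrt N$ gives $\limsup\bar q_N\le c\eta$ for every $\eta>0$, so $\bar q_N\to0$. Thus only $o(N)$ indices $k$ satisfy $q_{N,k}>\bar q_N^{1/2}$.

Replace the corresponding vectors by vectors of independent symmetric random signs, independent of everything else. The new array has the three properties listed in Remark 1.2, so the proof applies to it. By the first bound in Lemma A.1, each replacement changes $\operatorname{tr}\mathbf G$ by at most $8/v$. Altogether $m_N(z)$ changes by $o(1)$, and the two arrays have the same LSD.
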